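\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\te}{\tilde\eta}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Pois}{Pois}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{Var}

\title{Empirical Distances Fail With Unequal Sized Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $m_1$ draws from $p$ and $m_2\le m_1$ draws from $q$, both supported on $n$ elements, one
can test $p=q$ against $\|p-q\|_1\ge\eps$ by computing a distance between the empirical
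distributions and calibrating it by permutation. When $m_1=m_2$, total variation distance gives
an optimal test. We show that once $m_1\ge1.01\,m_2$, the best distance obeying the data
processing inequality needs $m_2=\Theta(n/\eps^{4/3}+\sqrt n/\eps^2)$, however large $m_1$ is.
Pearson's chi-squared test and the $G$-test need $\Omega(n/\eps^2)$ draws, as many as it takes to
learn both distributions. For smaller imbalances we determine the sample complexity up to
logarithmic factors. The lower bound comes from one pair of far distributions whose samples look
closer than a random relabelling of them, under all such distances at once. Finally, we show that
the optimal tradeoff of Bhattacharya and Valiant is attained by an exactly unbiased test, which no
pair of distributions can mislead in this way.
\end{abstract}

\section{Introduction}

A standard way to compare two samples of words, species or genetic variants is to compute a
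distance between their empirical distributions. On a large domain this distance is large even when
the samples have the same source, so it needs a reference point. The permutation test supplies
one: pool the data, split it again at random, and ask whether the true split gives an unusually
large distance. This controls the probability of a false rejection exactly, at every sample size.
We ask how much power it has.

Bhattacharya and Valiant~\cite{BV} showed that in closeness testing a large sample from one
distribution can compensate for a small sample from the other. For constant $\eps$ and
$n^{2/3}\le m_1\le n$, the required size of the second sample is $m_2=\Theta(n/\sqrt{m_1})$. Their
statistic is specially designed. In their experiments the empirical total variation distance does
much worse, sometimes failing to separate different distributions from identical ones, and they
remark that other $f$-divergences would behave similarly. This leaves open whether a better
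distance, or a better reference point, would recover their tradeoff.

We show that it would not, and we find how far their example can be pushed. Informally, let $\eps$
be a small constant. With $\Theta(n^{2/3})$ draws in each of two equal samples, the permutation
test based on total variation succeeds. Adding $\Theta(\sqrt n\log n)$ draws to one of the samples
breaks it, along with the test based on every other distance that obeys the data processing
inequality. If one sample is one percent larger than the other, or more, all of these tests need
$\Omega(n)$ draws from \emph{both} distributions. With fewer draws there are far pairs on which
their $p$-values tend to one.

These tests fail because they are biased: some alternatives are rejected less often than the null
hypothesis. We also show that this can be avoided altogether. The theorem of~\cite{BV} remains
true, with the same sample sizes up to constants, if the test is required to have exact level and
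to be unbiased against every pair $p\ne q$.

\subsection{Related Work}

Closeness testing on large domains was introduced by Batu et al.~\cite{Batu}. We use two known
lower bounds, both for tests with error probabilities at most $1/3$. Paninski~\cite{Pan} showed
that $\Omega(\sqrt n/\eps^2)$ draws from $q$ are needed even if $p$ is known to be uniform. Chan et
al.~\cite{CDVV} showed that two samples of equal size must have size
$\Omega(n^{2/3}/\eps^{4/3}+\sqrt n/\eps^2)$, and gave a matching test. Unequal sizes were studied
by Acharya et al.~\cite{AJOS}, and the optimal tradeoff
\begin{equation}\label{eq:BV}
m_2=\Theta\left(\max\left\{\frac{n}{\sqrt{m_1}\,\eps^2},\frac{\sqrt n}{\eps^2}\right\}\right)
\end{equation}
was found in~\cite{BV} for $\eps>n^{-1/12}$. Diakonikolas and Kane~\cite{DK} removed the
restriction on $\eps$, and Diakonikolas et al.~\cite{DGKPP} found the dependence on the error
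probability. Kim, Balakrishnan and Wasserman~\cite{KBW} attained~\eqref{eq:BV} with a permutation
test, using a weighted $U$-statistic and sample splitting.

Since~\cite{BV}, empirical total variation has turned out to be optimal for uniformity
testing~\cite{DGPP} and, after recentering, for closeness testing with equal sizes~\cite{DGKPP}.
The case $m_1=m_2$ of our upper bound is essentially the latter result. Canonne and Sun~\cite{CS}
simplified its proof using characteristic functions, an idea that we borrow.

In the one-sample problem, Pearson's test is unbiased for a uniform null~\cite{CoS}, but Haberman
\cite{Hab} showed that it can be badly biased when the expected counts are small and unequal;
see~\cite{BW} for a survey of the weaknesses of classical statistics on large domains. Chen, Chen
and Su~\cite{CCS} observed that a graph-based two-sample test can lose power when one sample is
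enlarged. These results concern particular statistics. We know of no earlier lower bound, beyond
those valid for all tests, that covers all $f$-divergences. One of our constructions uses
Chebyshev polynomials to control Poisson mixtures, as is common in property estimation~\cite{WY}.

Lehmann~\cite{Leh} gave an unbiased and consistent two-sample test for continuous distributions
on the line. Our unbiased test is a variant of Rosenbaum's cross-match test~\cite{Ros}, whose null
distribution goes back to Levene~\cite{Lev}. Our contribution there is the proof that this variant
is unbiased and attains~\eqref{eq:BV}.

\subsection{Our results}

Throughout, $n\ge2$ and $m_1\ge m_2$. Let $X$ and $Y$ be the count vectors of the samples from $p$
and $q$, and let $\hat p=X/m_1$ and $\hat q=Y/m_2$. A \emph{relabelling} $(X',Y')$ is a uniformly
random split of the pooled draws into parts of sizes $m_1$ and $m_2$; its empirical distributions
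are $\hat p',\hat q'$.

\begin{definition}
A \emph{divergence} is a function $D$ of two distributions on $[n]$ with $D(PM,QM)\le D(P,Q)$ for
every stochastic matrix $M$. A \emph{divergence test} of level $\alpha$ rejects with a probability
that is a nondecreasing function of $D(\hat p,\hat q)$, and, for every pooled sample, rejects a
relabelling with probability at most $\alpha$. Both $D$ and the rejection rule may depend on
$n,\eps,m_1,m_2$ and the pooled counts $X+Y$. The test \emph{succeeds} if it rejects with
probability at least $2/3$ whenever $\|p-q\|_1\ge\eps$.
\end{definition}

All $f$-divergences and R\'enyi divergences qualify, as does any nondecreasing function of any
number of them. We measure the imbalance by
\[
\eta=\frac{m_1-m_2}{m_1+m_2},\qquad \te=\frac{\eta}{\log(e/\eta)}\quad(\te=0\text{ if }\eta=0),
\]
and define
\[
B(\eta)=\frac{n^{2/3}}{\eps^{4/3}}+\frac{\sqrt n}{\eps^2}+R(\eta),\qquad
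R(\eta)=n\min\left\{\Big(\frac\eta\eps\Big)^{2},\Big(\frac\eta\eps\Big)^{4/3}\right\}.
\]

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1/3]$. There are constants $c,C>0$ such that the following holds for $\eps\le c$.
If $m_2\le cB(\te)$, then no divergence test of level $\alpha$ succeeds. If $m_2\ge CB(\eta)$, then
the level $\alpha$ permutation test based on $\|\hat p-\hat q\|_1$ succeeds. In particular, for
$m_1\ge1.01\,m_2$ the sample complexity of divergence tests is
$m_2=\Theta(n/\eps^{4/3}+\sqrt n/\eps^2)$.
\end{theorem}

The lower bound rests on an example that does not depend on the divergence. Put
$\Gamma=\te^2\min\{n,m_2\}$.

\begin{theorem}\label{thm:example}
There are absolute constants $c,C>0$ such that if $\eps\le c$ and $m_2\le cR(\te)$, then some $p,q$
on $[n]$ with $\|p-q\|_1\ge\eps$ have the following property. With probability at least
$1-C\sqrt{m_2}/\Gamma$,
\[
D(\hat p,\hat q)\le D(\hat p',\hat q')\qquad\text{for every divergence $D$ simultaneously.}
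\]
The same holds if $(X',Y')$ is replaced by two fresh samples from $(m_1p+m_2q)/(m_1+m_2)$.
\end{theorem}

The last sentence shows that thresholds fixed in advance fail on the same pair. The classical
statistics do even worse than total variation. Call $D_f(P,Q)=\sum_iP_if(Q_i/P_i)$, with $f$ convex
and $f(1)=0$, \emph{smooth} if $f$ is $C^2$ on $[1/2,2]$ and $0<\max f''\le100\min f''$ there. This
includes squared Hellinger distance and Kullback--Leibler divergence. It also includes Pearson's
two-sample statistic and the $G$-statistic, whose $f''(s)$ is proportional to $(m_1+m_2s)^{-3}$
and $s^{-1}(m_1+m_2s)^{-1}$ respectively.

\begin{corollary}\label{cor:smooth}
For $\eps\le c$ and $\alpha\le1/3$, a divergence test based on a smooth $f$-divergence succeeds
only if $m_2=\Omega(\te^2n/\eps^2)$.
\end{corollary}

Our last result shows that the optimal tradeoff is compatible with having no bias at all.

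\begin{theorem}\label{thm:unbiased}
For all $n,m_1,m_2$ there is a randomized statistic $\mathsf P$ with the following properties.
\begin{enumerate}
\item If $p=q$, then $\mathsf P$ is uniform on $[0,1]$.
\item For all $p,q$ and all $\alpha\in[0,1]$, $\Pr[\mathsf P\le\alpha]\ge\alpha$.
\item Let $\eps,\delta\in(0,1)$. If $\|p-q\|_1\ge\eps$ and
$m_2\ge C_\delta\max\{\frac{n}{\sqrt{m_1}\eps^2},\frac{\sqrt n}{\eps^2}\}$, then
$\Pr[\mathsf P\le\delta]\ge1-\delta$.
\end{enumerate}
\end{theorem}

The two bounds of Theorem~\ref{thm:main} differ by a factor of at most $O(\log^2(e/\eta))$, and we
do not know which is closer to the truth as $\eta\to0$. Our lower bounds do not cover distances
that violate the data processing inequality, such as $\ell_2$, or tests that first discard draws
to equalize the sample sizes.

\subsection{Outline}

Section~\ref{sec:pairs} describes the misleading pairs and the intuition behind them, and
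Section~\ref{sec:unbiased} describes the unbiased test. Appendix~\ref{app:bounds} collects the
expectation and deviation bounds, and the remaining appendices contain the proofs. All three
theorems concern samples of fixed size. We compute in the Poissonized setting, where the sizes are
$\Pois(m_1)$ and $\Pois(m_2)$, and transfer the conclusions explicitly. The letters $c,C$ denote
positive absolute constants that may change from line to line.

\section{Misleading Pairs for Divergence Tests}\label{sec:pairs}

Let $N=m_1+m_2$, $\theta=m_2/N$ and $\tau=m_2/m_1$, so that $\eta=1-2\theta$ and
$\theta=(1-\theta)\tau$. Let $r=(1-\theta)p+\theta q$ be the pooled distribution. We describe
element $i$ by its \emph{mass} $\mu_i=m_2r_i$ and its \emph{discrepancy} $d_i=m_2(q_i-p_i)$. In the
Poissonized setting an element $(\mu,d)$ has independent counts
\begin{equation}\label{eq:cell}
X\sim\Pois\big((\mu-\theta d)/\tau\big),\qquad Y\sim\Pois\big(\mu+(1-\theta)d\big).
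\end{equation}
Any list of at most $n$ elements with nonnegative rates, $\sum\mu_i=m_2$ and $\sum d_i=0$ defines a
pair $(p,q)$. Setting every $d_i$ to zero gives the pair $(r,r)$, and $\E_0$ denotes expectation
in that case.

For $s>0$, define the \emph{overlap} of a pair of counts, and its mean under~\eqref{eq:cell}, by
\[
w_s(x,y)=\frac{\min\{y,s\tau x\}}{\min\{1,s\}},\qquad g_s(\mu,d)=\E[w_s(X,Y)].
\]
The overlap is nondecreasing in $x$ and $y$, vanishes if $xy=0$, lies between $\tau x$ and $y$, and
is monotone in $s$. Blackwell's theorem~\cite{Bla} states that $(P,Q)=(P'M,Q'M)$ for some
stochastic matrix $M$ if and only if $\sum_i\min\{Q_i,sP_i\}\ge\sum_i\min\{Q'_i,sP'_i\}$ for all
$s>0$. For Theorem~\ref{thm:example} it therefore suffices to arrange that, for all $s>0$,
\begin{equation}\label{eq:dom}
\sum_iw_s(X_i,Y_i)\ \ge\ \sum_iw_s(X'_i,Y'_i).
\end{equation}

To see why this is possible, suppose that collisions are rare. The overlap then comes mostly from
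elements seen once in each sample. There are about $m_1m_2\langle p,q\rangle$ of these before
relabelling and $m_1m_2\|r\|_2^2$ afterwards, and
\[
\langle p,q\rangle-\|r\|_2^2=\eta\,\langle r,q-p\rangle-\theta(1-\theta)\|q-p\|_2^2 .
\]
With equal sizes the right side is never positive. With unequal sizes the linear term can win. For
example, let $m_1=2m_2$, let $q$ be uniform on a quarter of the domain, and let $p$ spread half of
its mass evenly on that quarter and half on the rest. Then $\|p-q\|_1=1$, yet
$\langle p,q\rangle=2/n$ exceeds $\|r\|_2^2=52/(27n)$.

We use part of the domain to produce as much of this spurious overlap as we can. The distance
between $p$ and $q$ is then placed on the rest of the domain, where it costs as little overlap as
possible.

\begin{definition}
Let $k$ be a power of two and $s_0\in[2,\infty]$. A \emph{decoy} of size $k$ and range $s_0$ is a
list $\cD$ of $O(k)$ elements with $\sum\mu_i=O(k)$, $\sum d_i=0$, $|d_i|\le2\mu_i$ and
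$d_i^2\le\mu_i$, such that for an absolute constant $\gamma\in(0,1)$,
\[
\sum_{i\in\cD}\big(g_s(\mu_i,d_i)-g_s(\mu_i,0)\big)\ge\gamma\te^2k\qquad\text{for all }s\le s_0 .
\]
\end{definition}

Spreading a discrepancy of $\eps$ over $\Theta(n)$ elements of equal mass turns out to cost
overlap of order
\[
S=\frac{\eps^2m_2^2}{\sqrt{n\max\{n,m_2\}}},
\]
while the largest decoy that fits gains $\Theta(\Gamma)$. The overlap fluctuates by
$O(\sqrt{m_2})$. The three terms of $B$ come from comparing these quantities, using
\begin{equation}\label{eq:S}
\frac{S}{\sqrt{m_2}}=\min\Big\{\frac{\eps^2m_2^{3/2}}{n},\frac{\eps^2m_2}{\sqrt n}\Big\},\qquad
\frac{S}{\min\{n,m_2\}}=\eps^2\max\Big\{\frac{m_2}{n},\Big(\frac{m_2}{n}\Big)^{3/2}\Big\}.
\end{equation}
We give two decoys. Let $j_0$ be a large absolute integer, fixed in Appendix~\ref{app:two}, and let
$\tau_0=2^{-j_0}$.

\subsection{Decoys: Comparable Sample Sizes}

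When $\eta$ is small, elements seen twice give a first-order gain of relative size $\eta$.
Elements seen three or more times also have a first-order effect, which need not be small and
whose sign depends on $s$. We cancel that effect with discrepancies of alternating signs, taken
from a numerical differentiation formula.

\begin{construction}\label{con:one}
Let $A$ be a large constant. Put $L=\lceil C_1\log(e/\eta)\rceil$, $b=L/(e^2A)$ and
$a=c_1\eta k/L^2$, where $C_1$ is large and $c_1$ is small in terms of $A$. For $0\le l\le L$ let
$x_l=b\sin^2(l\pi/2L)$, and let $\omega_l$ be the weights for which $P'(0)=\sum_l\omega_lP(x_l)$
for all polynomials $P$ of degree at most $L$. For each $l$, take $k_l=\lceil k/(l+1)^2\rceil$
elements with
\[
\mu_l=\frac{\eta}{4A^2}+x_l,\qquad d_l=\frac{a\,\omega_l}{k_l}.
\]
\end{construction}

\begin{proposition}\label{prop:one}
If $\tau_0\le\tau<1$ and $k\ge C/\te^2$, then Construction~\ref{con:one} is a decoy of range
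$\infty$.
\end{proposition}

\subsection{Decoys: Very Unequal Sample Sizes}

When $\tau$ is small, we remove the $q$-mass from light elements and move it to elements of mass
one. The difficulty is now at large $s$, where~\eqref{eq:dom} depends on the few elements with the
largest ratios $Y_i/X_i$. We use light elements at many scales, so that the relabelled samples have
large ratios at every relevant scale.

\begin{construction}\label{con:two}
Let $j_1$ be the least integer with $2^{j_1}\ge\min\{2/\tau,k^{1/4}\}$. For $j_0\le j\le j_1$, take
$k2^{-j}$ \emph{light} elements of level $j$, with $\mu=2^{-j}$ and $d=-\mu/(1-\theta)$; thus $q$
vanishes on them. Let $\Lambda$ be their total mass. Add $k$ elements with $\mu=1$ and
$d=\Lambda/((1-\theta)k)$.
\end{construction}

\begin{proposition}\label{prop:two}
If $\tau<\tau_0$ and $k\ge16^{j_0}$, then Construction~\ref{con:two} is a decoy of range
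$s_0=2^{j_0-4}$. Suppose it is completed to a pair $(p,q)$ by at most $2k$ elements of total mass
at least $m_2/2$, each with $\mu_i\ge1$ and $|d_i|\le\mu_i/2$. Then with probability
$1-O(k^{-1/2})$, inequality~\eqref{eq:dom} holds for all $s\ge s_0$.
\end{proposition}

The propositions are proved in Appendices~\ref{app:one} and~\ref{app:two}, and the lower bounds are
deduced in Appendix~\ref{app:lower}. Appendix~\ref{app:upper} proves the upper bound, by showing
that no pair gains more than $O(\eta^2\min\{n,m_2\})$ against total variation in the relevant range.

\section{An Unbiased Test}\label{sec:unbiased}

Given a statistic $J$ and a reference variable $J^*$, the \emph{randomized $p$-value} of an
observed value $j$ is $\Pr[J^*>j]+U\Pr[J^*=j]$, where $U$ is uniform on $[0,1]$. It is uniform if
$J$ has the law of $J^*$. It is stochastically at most uniform if $J$ stochastically dominates
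$J^*$. Each draw carries a label, $p$ or $q$, recording its source.

\begin{algorithm}[H]
\caption{Unbiased Closeness Testing for $m_2<n$}\label{alg}
\begin{enumerate}
\item Discard draws so that $m_1\le n$. For $j=1,2$, keep $\min\{\Pois(m_j/2),m_j\}$ draws of
sample $j$.
\item Independently replace the value of each draw, with probability $1/2$, by a new symbol $\star$.
\item Shuffle the pooled draws. Ignoring labels, form as many disjoint pairs of equal values as
possible.
\item Let $h$ be the number of pairs, $K$ the number of $q$-labels in the pairs, and $J$ the number
of pairs with two $q$-labels.
\item Output the randomized $p$-value of $J$, where $J^*$ is obtained by placing $K$ labels
uniformly at random among the $2h$ paired positions.
\end{enumerate}
\end{algorithm}

The two draws in a pair have the same chance of carrying the label $q$. If this chance varies from
pair to pair, labels agree within pairs more often than they would at random. Conditioning on $K$
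removes the linear term that misleads divergence tests. The symbol $\star$ provides many pairs on
which the distributions agree, so that a discrepancy elsewhere must show up as variation between
pairs.

When $m_2\ge n$, the larger sample is not needed. We toss $m_2$ fair coins to obtain labels, take
one draw from the indicated sample for each, and compute $\sum_i|Y_i-X_i|$ on these draws. The
reference variable is the same statistic with fresh fair labels. Both cases are analyzed in
Appendix~\ref{app:unbiased}.

\appendix

\section{Expectation and Deviation Bounds}\label{app:bounds}

For an element with counts~\eqref{eq:cell}, write $W=Y-\tau X$, so that $\E W=d$. The identity
$\E[Yf(Y)]=\E[Y]\,\E[f(Y+1)]$ for Poisson variables gives
\begin{equation}\label{eq:stein}
\E_0[Wf(X,Y)]=\mu\,\E_0[f(X,Y+1)-f(X+1,Y)].
\end{equation}

\subsection{Fixed Sample Sizes and Relabelling}

Call a set $\mathcal E$ of pairs of count vectors \emph{monotone} if it is increasing or
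decreasing in $X$, and increasing or decreasing in $Y$. Let $\Pi_{p,q}(\mathcal E)$ be its
probability in the Poissonized setting.

\begin{lemma}\label{lem:transfer}
For monotone $\mathcal E$ and samples of fixed size, $\Pr[(X,Y)\in\mathcal E]\le
4\Pi_{p,q}(\mathcal E)$. If $|d_i|\le\mu_i/2$ on a set $H$ with $r(H)\ge1/2$, then also
$\Pr[(X',Y')\in\mathcal E]\le C\,\Pi_{r,r}(\mathcal E)+4/N$.
\end{lemma}

\begin{proof}
The probability of $\mathcal E$ is monotone in each sample size, and an integer $m$ is a median of
$\Pois(m)$. This gives the first claim.

For the second, generate $N$ independent labelled draws, each from $q$ with probability $\theta$
and from $p$ otherwise. Their sequence of values $z$ has law $r^{\otimes N}$. Let $K$ count the
$q$-labels. Given $K=m_2$, the first $m_1$ and last $m_2$ entries of $z$ are distributed as the
relabelled samples. Their density with respect to $r^{\otimes N}$ is therefore
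$\Pr[K=m_2\mid z]/\Pr[K=m_2]$. The denominator is at least $c/\sqrt{m_2}$, because $m_2$ is the
mode of $K$ and $\Var K\le m_2$.

Given $z$, the labels are independent, and an entry in $H$ has label $q$ with probability in
$[\theta/2,3\theta/2]$. If at least $N/4$ entries lie in $H$, then $\Var[K\mid z]\ge m_2/32$. A sum
of independent Bernoulli variables with variance $\sigma^2$ has all point probabilities at most
$C/\sigma$, so the density is at most $C$ at such $z$. By Chebyshev's inequality, fewer than $N/4$
of the pooled draws lie in $H$ with probability at most $4/N$. Now apply the first claim to
$(r,r)$.
\end{proof}

\subsection{Expectation of the Overlap}

Define
\begin{equation}\label{eq:phi}
\phi_s(\mu)=\frac{1-\theta}{\mu}\,\E_0[W\,w_s(X,Y)]=(1-\theta)\,\E_0[w_s(X,Y+1)-w_s(X+1,Y)].
\end{equation}

\begin{lemma}\label{lem:taylor}
We have $\Var_0[w_s]\le2\mu$. If $d^2\le\mu$, then
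$|g_s(\mu,d)-g_s(\mu,0)-d\phi_s(\mu)|\le2d^2/\sqrt\mu$. If in addition $\tau\ge\tau_0$, this
difference is at most $Cd^2/\sqrt{1+\mu}$.
\end{lemma}

\begin{proof}
Since $w_s$ lies between $\tau X$ and $Y$, we have
$\E_0(w_s-\mu)^2\le\Var_0[Y]+\Var_0[\tau X]\le2\mu$.

Let $\ell$ be the likelihood ratio of $(\mu,d)$ to $(\mu,0)$. Put $\ell_1=(1-\theta)dW/\mu$ and
$z=(1-\theta)d^2/\mu\le1$. Direct calculation gives $\E_0\ell^2=e^z$, $\E_0\ell_1=0$ and
$\E_0[\ell\ell_1]=\E_0\ell_1^2=z$. Hence $\ell-1-\ell_1$ has mean zero and variance
$e^z-1-z\le z^2$. The difference to be bounded is $|\E_0[(\ell-1-\ell_1)w_s]|$, which is at most
$z\sqrt{\Var_0[w_s]}$. This proves the second claim. For the third it remains to treat $\mu\le1$.
There $w_s\le XY$ gives $\Var_0[w_s]\le\E_0[X^2Y^2]\le C\mu^2$.
\end{proof}

\subsection{Uniform Deviation of the Overlap}

\begin{lemma}\label{lem:sup}
Suppose $|d_i|\le2\mu_i$ and $d_i^2\le\mu_i$ for all $i\in I$. In the Poissonized setting,
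\[
\E\sup_{s>0}\Big|\sum_{i\in I}\big(w_s(X_i,Y_i)-g_s(\mu_i,d_i)\big)\Big|\le
C\Big(\sum_{i\in I}\mu_i\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The function $\Delta_i(s)=w_s(X_i,Y_i)-\mu_i$ is continuous and monotone. It is bounded in
absolute value by $U_i=|Y_i-\mu_i|+|\tau X_i-\mu_i|$, and $\E U_i^2\le C\mu_i$. By symmetrization,
the left side is at most $2\E\sup_s|\sum_i\zeta_i\Delta_i(s)|$, where the $\zeta_i$ are independent
random signs.

Fix the counts. Each $\Delta_i$ is a mixture of step functions $a_i\one\{s\ge u_i\}$ with
$u_i\ge0$ and $|a_i|\le3U_i$. By Jensen's inequality it suffices to treat step functions. After
sorting the $u_i$, the supremum is at most the largest absolute partial sum of $\sum_i\zeta_ia_i$.
By Doob's inequality its mean is at most $6(\sum_iU_i^2)^{1/2}$. Averaging over the counts
finishes the proof.
\end{proof}

\subsection{Expectation of the $\ell_1$ Statistic}

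Let $F_\mu(d)=\E|W|$, $v=\sqrt{1+\mu}$ and $\psi(\mu,d)=\min\{d^2/v,|d|\}$.

\begin{lemma}\label{lem:slope}
We have $|F_\mu'(0)|\le C\eta/v$. If $\tau\ge1/2$, then also $|F_\mu'(0)-\eta|\le C\eta\min\{1,\mu\}$.
\end{lemma}

\begin{proof}
Differentiating the Poisson probabilities gives
\begin{equation}\label{eq:diff}
\partial_d\,\E f(W)=(1-\theta)\,\E[f(W+1)-f(W-\tau)].
\end{equation}
So $F_\mu'(0)\to(1-\theta)(1-\tau)=\eta$ as $\mu\to0$, and by~\eqref{eq:stein},
$F_\mu'(0)=(1-\theta)\E_0[W|W|]/\mu$. We have $\E_0e^{iuW}=e^{-\mu a(u)-i\mu b(u)}$, where
\[
a(u)=1-\cos u+\frac{1-\cos\tau u}{\tau},\qquad b(u)=\frac{\sin\tau u}{\tau}-\sin u .
\]
The identity $x|x|=\frac4\pi\int_0^\infty(ux-\sin ux)u^{-3}\,du$ and $\E_0W=0$ give
\[
F_\mu'(0)=\frac{4(1-\theta)}{\pi}\int_0^\infty e^{-\mu a(u)}\,\frac{\sin(\mu b(u))}{\mu}\,\frac{du}{u^3}.
\]
Writing $b(u)=\int_0^u(\cos\tau x-\cos x)\,dx$ shows that $|b(u)|\le(1-\tau)u^3$. Writing
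$b(u)=(\tau^{-1}-1)\sin\tau u+(\sin\tau u-\sin u)$ shows that $|b(u)|\le2(1-\tau)u$. As
$1-\tau\le2\eta$,
\[
|F_\mu'(0)|\le C\eta\int_0^\infty e^{-\mu(1-\cos u)}\min\{1,u^{-2}\}\,du\le C\eta/v ,
\]
because the exponential integrates to $O(1/v)$ over each period. If $\tau\ge1/2$, then $a$ and $b$
are bounded, so $|e^{-\mu a}\sin(\mu b)/\mu-b|\le C|b|\min\{1,\mu\}$. Comparing the integral with
its limit at $\mu=0$ gives the second claim.
\end{proof}

\begin{lemma}\label{lem:gap}
For every element, $F_\mu(d)-F_\mu(0)\ge c\,\psi(\mu,d)-C\eta^2$. If $\eta\le1/4$, then also
$F_\mu(d)-F_\mu(0)\ge\eta d+c\,\psi(\mu,d)-C\eta^2\mu$.
\end{lemma}

\begin{proof}
If $|d|\ge3v$, then $F_\mu(d)-F_\mu(0)\ge|d|-\sqrt{2\mu}\ge|d|/2$, which gives both claims. So let
$|d|\le3v$. Applying~\eqref{eq:diff} twice,
\[
F_\mu''(d)=2(1-\theta)^2\,\E\big(1+\tau-|W+1-\tau|\big)_+ .
\]
Let $\mu_*$ be a large constant. If $\mu\ge\mu_*$, then $|\tau X-\mu|\le Cv$ with probability at
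least $1/2$. Given such an $X$, Stirling's formula shows that $Y$ equals an integer nearest to
$\tau X-1+\tau$ with probability at least $c/v$. Hence $F_\mu''(d)\ge c/v$. If $\mu<\mu_*$ and
$\tau\ge1/2$, the event $X=Y=0$ gives the same bound. In both cases,
\[
F_\mu(d)-F_\mu(0)\ge F_\mu'(0)\,d+c\,d^2/v .
\]
Now use $|xd|\le cd^2/(2v)+x^2v/(2c)$, with $x=F_\mu'(0)$ for the first claim and
$x=F_\mu'(0)-\eta$ for the second, and apply Lemma~\ref{lem:slope}.

In the remaining case $\mu<\mu_*$ and $\tau<1/2$, so $\eta>1/3$. Only the first claim applies, and
it holds because $F_\mu(0)$ and $\psi(\mu,d)$ are bounded.
\end{proof}

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}

When $d=0$, the total $X+Y$ is $\Pois(\mu/\theta)$, and given $X+Y=j$ the count $Y$ is
$\Bin(j,\theta)$. By~\eqref{eq:phi}, $\phi_s(\mu)=\E[e_{\Pois(\mu/\theta)}]$ for a sequence $(e_j)$
that does not depend on $\mu$ and satisfies
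\[
e_0=0,\qquad e_1=(1-\theta)\,\eta\,w_s(1,1)\ge\eta\theta,\qquad|e_j|\le j+1 .
\]
Each derivative in $\mu$ replaces the sequence by its forward difference divided by $\theta$.
Since $\theta\ge\tau_0/2$, there is an absolute constant $A\ge1$ such that, for all $s$,
\[
\phi_s'(0)\ge\eta,\qquad|\phi_s^{(t)}(\mu)|\le(2/\theta)^t(\mu/\theta+t+1)\le A^t(1+\mu)\quad(t\ge1).
\]
In particular $\phi_s'(\mu_0)\ge\eta/2$ at $\mu_0=\eta/(4A^2)$.

The $x_l$ are the Chebyshev extreme points of $[0,b]$. Their barycentric weights are
$\beta_l=(-1)^l$, halved at both ends, and $\omega_l=(\beta_l/\beta_0)/(x_0-x_l)$ for $l\ge1$
\cite{BT}. Thus $|\omega_l|\le2/x_l$ for $l\ge1$, and $\sum_{l\ge0}\omega_l=0$. Since
$x_l=\Theta(l^2/L)$,
\[
|\omega_l|\le CL/(l+1)^2\qquad(0\le l\le L).
\]
On $[\mu_0,\mu_0+b]$, the function $\phi_s$ differs from its degree $L$ Taylor polynomial at
$\mu_0$ by at most $(2+b)(Ab)^{L+1}/(L+1)!\le(2+L)e^{-L}$. For large $C_1$ it follows that
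\[
\sum_l\omega_l\,\phi_s(\mu_l)\ge\eta/2-CL^2e^{-L}\ge\eta/4\qquad\text{for all }s>0 .
\]

Next, $|d_l|\le CaL/k=Cc_1\eta/L$, which is at most $\mu_0\le1$ for small $c_1$. So the rates
in~\eqref{eq:cell} are nonnegative, $|d_l|\le\mu_l$ and $d_l^2\le\mu_l$. Also $\sum_lk_ld_l=0$ and
\[
\sum_lk_ld_l^2\le\max_l|d_l|\cdot a\sum_l|\omega_l|\le Cc_1\eta a .
\]
By Lemma~\ref{lem:taylor}, for small $c_1$ the total gain is at least
$a\eta/4-Cc_1\eta a\ge a\eta/8=\Omega(\te^2k)$.

Finally, $k\ge C/\te^2$ implies $k\ge(L+1)^2$, so $k_l\le2k/(l+1)^2$. Hence $\sum_lk_l=O(k)$ and
$\sum_lk_l\mu_l\le\sum_lk_l(1+Cl^2/L)=O(k)$. \qed

\section{Proof of Proposition~\ref{prop:two}}\label{app:two}

The hypotheses give $j_1\ge j_0$ and $2^{j_1}<\min\{4/\tau,2k^{1/4}\}$. Also
$k4^{-j_0}\le\Lambda\le2k4^{-j_0}$. The size conditions in the definition of a decoy are immediate.

\subsection{$s\le s_0$}

Take $\mu=1$. Because $w_s$ is nondecreasing in $Y$,
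\[
\E_0[(Y-1)w_s]=\E_0[w_s(X,Y+1)-w_s(X,Y)]\ge e^{-1}\,\E_0\min\{\tau X,1\}\ge e^{-1}(1-\sqrt\tau).
\]
By Cauchy--Schwarz and Lemma~\ref{lem:taylor}, $|\E_0[(\tau X-1)w_s]|\le\sqrt{2\tau}$. Hence
$\phi_s(1)\ge1/4$ if $j_0$ is large. The $k$ elements of mass one have
$\Lambda/k\le d\le4^{1-j_0}$, so by Lemma~\ref{lem:taylor} they gain at least
$kd(1/4-2d)\ge\Lambda/8$.

For a light element, $w_s\le s_0\tau X\one\{Y\ge1\}$ gives $g_s(\mu,0)\le s_0\mu^2\le\mu/16$. The
light elements therefore lose at most $\Lambda/16$. The net gain is at least
$\Lambda/16=\Omega(k)$.

\subsection{$s\ge s_0$}

Let $E_s=\sum_i(Y_i-s\tau X_i)_+$, and define $E'_s$ from $(X',Y')$ in the same way. Both are
nonincreasing in $s$. Since $\sum Y_i=\sum Y'_i=m_2$, inequality~\eqref{eq:dom} is equivalent to
$E_s\le E'_s$. Each failure event below is monotone, so by Lemma~\ref{lem:transfer} we may bound
its probability in the Poissonized setting, using $(r,r)$ for the relabelled samples. The additive
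term $4/N$ is $O(1/k)$.

\paragraph{The relabelled samples.}
Call a light element \emph{exposed} if $Y'\ge1$ and $\tau X'<2\mu$. By Markov's inequality this has
probability at least $(1-e^{-\mu})/2\ge\mu/4$. By Chebyshev's inequality, every level $j$ has at
least $k4^{-j}/8$ exposed elements, except with probability
$\sum_{j\le j_1}O(4^j/k)=O(k^{-1/2})$. An exposed element of level $j$ contributes at least $1/2$
to $E'_s$ when $s\le2^{j-2}$. Hence
\begin{equation}\label{eq:null}
E'_s\ge k4^{-j}/16\qquad(s\le2^{j-2},\ j_0\le j\le j_1).
\end{equation}
If $2^{j_1}\ge2/\tau$, the exposed elements of level $j_1$ have $X'=0$. In that case the bound for
$j=j_1$ holds for every $s$.

\paragraph{The true samples.}
Light elements contribute nothing to $E_s$. There are at most $3k$ other elements, each with
$\mu\ge1$ and $|d|\le\mu/2$. For $24\le s\le1/\tau$, each of them satisfies
\[
\E e^{Y-s\tau X}\le\exp\Big(\frac{3\mu}{2}(e-1)-\frac{\mu}{2\tau}(1-e^{-s\tau})\Big)\le
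e^{3\mu-\mu s/4}\le e^{-s/8}.
\]
The functions $x_+$, $x_+^2$ and $\one\{x>0\}$ are all at most $e^x$. So $\E[E_s]$, $\Var[E_s]$ and
$\Pr[E_s>0]$ are all at most $3ke^{-s/8}$. Choose $j_0\ge9$ so large that
$3e^{-2^j/128}\le4^{-j}/32$ for all $j\ge j_0$. Applying Chebyshev's inequality at $s=2^{j-4}$
gives
\begin{equation}\label{eq:alt}
E_s\le k4^{-j}/16\qquad(s\ge2^{j-4},\ j_0\le j\le j_1),
\end{equation}
except with probability $\sum_jO(16^je^{-2^j/128}/k)=O(1/k)$.

\medskip
Together, \eqref{eq:null} and~\eqref{eq:alt} give $E_s\le E'_s$ for $s_0\le s\le2^{j_1-2}$. If
$2^{j_1}\ge2/\tau$, they give it for all larger $s$ as well. Otherwise $2^{j_1}\ge k^{1/4}$, and
$E_s=0$ for all $s\ge2^{j_1-4}$, except with probability $3ke^{-k^{1/4}/128}=O(k^{-1/2})$. \qed

\section{Lower Bounds for Divergence Tests}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
We may assume $\Gamma\ge C\sqrt{m_2}$, since otherwise there is nothing to prove. Let $k$ be the
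largest power of two not exceeding $\min\{n,m_2\}/C_0$, where $C_0$ is a large constant. One of
the two propositions gives a decoy $\cD$ with at most $n/2$ elements, mass at most $m_2/2$, and
gain at least $\Gamma_0:=\gamma\te^2k=\Theta(\Gamma)$.

Let $n'=\lfloor n/4\rfloor$ if $\tau\ge\tau_0$, and $n'=k$ otherwise. Divide the remaining mass
equally among a set $H$ of $2n'$ elements, and call their common mass $\rho$. Give half of them
discrepancy $2\eps\rho$ and the other half $-2\eps\rho$. Since $2n'\rho\ge m_2/2$, we have
$\|p-q\|_1\ge\eps$. We also have $\rho\le C\max\{1,m_2/n\}$, $m_2\le cn/\eps^2$ and $\eps\le c$, so
these elements satisfy $|d|\le\rho/2$ and $d^2\le\rho$. If $\tau<\tau_0$, then $\rho\ge1$.

The linear terms of Lemma~\ref{lem:taylor} cancel over $H$. If $\tau\ge\tau_0$, the expected
overlap lost on $H$ is therefore at most $Cn\eps^2\rho^2/\sqrt{1+\rho}\le CS$. If $\tau<\tau_0$, it
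is at most $Ck\eps^2\rho^{3/2}$, which is $O(S)$ when $m_2\ge n$ and $O(\eps^2\Gamma)$ when
$m_2<n$. By~\eqref{eq:S}, the hypothesis $m_2\le cR(\te)$ gives $S\le c\Gamma$. For small $c$ we
conclude that
\[
\sum_ig_s(\mu_i,d_i)\ge\sum_ig_s(\mu_i,0)+\Gamma_0/2\qquad(s\le s_0).
\]
If~\eqref{eq:dom} fails for some $s\le s_0$, then either its left side is below
$\sum_ig_s(\mu_i,d_i)-\Gamma_0/4$ for some $s$, or its right side is above
$\sum_ig_s(\mu_i,0)+\Gamma_0/4$ for some $s$. Both events are monotone. By
Lemmas~\ref{lem:transfer} and~\ref{lem:sup} and Markov's inequality, each has probability
$O(\sqrt{m_2}/\Gamma)$. When $s_0<\infty$, Proposition~\ref{prop:two} handles $s\ge s_0$, and
$k^{-1/2}=O(\sqrt{m_2}/\Gamma)$. Blackwell's theorem completes the proof. For fresh samples from
$r$, use the first claim of Lemma~\ref{lem:transfer} in place of the second throughout.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
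Suppose a divergence test succeeds. Under $p=q$ the samples have the same law as their
relabelling, so both error probabilities are at most $1/3$. Hence $m_2\ge c\sqrt n/\eps^2$
by~\cite{Pan}. If $m_1\le2m_2$, then also $m_2\ge cn^{2/3}/\eps^{4/3}$ by~\cite{CDVV}.

We claim that $S=\Omega(\Gamma)$. Relabelling preserves the pooled counts, so the test rejects the
pair of Theorem~\ref{thm:example} with probability at most $\alpha+C\sqrt{m_2}/\Gamma$. Therefore
either the hypothesis of that theorem fails, which gives the claim by~\eqref{eq:S}, or
$\Gamma=O(\sqrt{m_2})$. Consider the latter case. If $m_1\le2m_2$ or $m_2\ge n$, the known bounds
and~\eqref{eq:S} give $S=\Omega(\sqrt{m_2})=\Omega(\Gamma)$. Otherwise $\Gamma=\Theta(m_2)$, so
$m_2$ is bounded. Then $n$ and $1/\eps$ are bounded too, and the claim is trivial.

By~\eqref{eq:S}, the claim says that $m_2=\Omega(R(\te))$. When $m_1>2m_2$ we have
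$R(\te)=\Omega(n/\eps^{4/3})$, which dominates the first term of $B$. So $m_2=\Omega(B(\te))$ in
all cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
If $m_2\le n$, the statement is the bound $S=\Omega(\Gamma)$ just proved. If
$\te^2n=O(\sqrt n)$, it follows from~\cite{Pan}. So assume that $m_2>n$ and that
$\sqrt n/\Gamma$ is less than a small constant. Build $(p,q)$ as in the proof of
Theorem~\ref{thm:example}, but with $n'=1$, so that $\rho\ge m_2/4$. Put
$\xi=\sqrt{\Gamma_0/(1000m_2)}$. It suffices to show that the test fails if $\eps\le\xi/16$.

The following hold except with probability $O(\sqrt n/\Gamma)$.
\begin{enumerate}
\item For all $s\le s_0$, the overlap on $\cD$ exceeds its relabelled value by at least
$\Gamma_0/2$. This follows from Lemmas~\ref{lem:transfer} and~\ref{lem:sup} with $I=\cD$.
\item The sums of $\tau X_i$, $Y_i$, $\tau X'_i$ and $Y'_i$ over $H$ are all within $\Gamma_0/8$ of
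$2\rho$. Indeed, each is $m_2$ minus the corresponding sum over $\cD$. In the Poissonized setting
that sum has mean $m_2-2\rho$ and variance $O(k)$, and Lemma~\ref{lem:transfer} applies to each
tail.
\item Both elements of $H$ have $|Y_i-\tau X_i|\le\xi\rho/2$ and $\tau X_i\ge\rho/2$. By Chebyshev's
inequality this fails with probability $O(1/(\xi^2m_2))=O(1/\Gamma)$.
\item If $s_0<\infty$, then~\eqref{eq:dom} holds for $s\ge s_0$, by Proposition~\ref{prop:two}.
\end{enumerate}
We have $w_s(x,y)\le y$ for $s\ge1$ and $w_s(x,y)\le\tau x$ for $s\le1$. So by item 2 the
relabelled overlap on $H$ is at most $2\rho+\Gamma_0/8$. By item 3, for $i\in H$ the true overlap
equals $Y_i$ if $s\ge1+\xi$, equals $\tau X_i$ if $s\le1-\xi$, and is always at least
$(1-\xi)\tau X_i$. Thus, for $s\le s_0$, the left side of~\eqref{eq:dom} exceeds the right side by
at least
\[
\Gamma_0/4-\xi m_2\one\{|s-1|\le\xi\}.
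\]
Every $f$-divergence has the representation~\cite{LV}
\[
D_f(\hat p,\hat q)=\int_{(0,\infty)}\min\{1,s\}\Big(1-\frac1{m_2}\sum_iw_s(X_i,Y_i)\Big)f''(ds),
\]
with a nonnegative integrand. Outside $[1/2,2]$, relabelling does not decrease the integrand. On
$[1/2,2]$, it increases the integral by at least $(\Gamma_0/4-200\,\xi^2m_2)\min f''/m_2>0$. So
$D_f(\hat p,\hat q)\le D_f(\hat p',\hat q')$ for all smooth $f$ at once, and the test rejects with
probability at most $\alpha+O(\sqrt n/\Gamma)<2/3$.
\end{proof}

\section{Upper Bound for Total Variation}\label{app:upper}

Let $\|p-q\|_1\ge\eps$ and $m_2\ge C_2B(\eta)$, where $C_2$ is large in terms of $\alpha$. Put
$T=\sum_i|Y_i-\tau X_i|=m_2\|\hat p-\hat q\|_1$, and let $T'$ be its relabelled value. Let
$t_1=\sum_iF_{\mu_i}(d_i)$ and $t_0=\sum_iF_{\mu_i}(0)$.

\paragraph{The gap between the means.}
We have $\sum_i|d_i|\ge m_2\eps$ and $\sum_i\sqrt{1+\mu_i}\le\sqrt{n(n+m_2)}$. Split the elements
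according to whether $|d_i|\ge\sqrt{1+\mu_i}$, and apply Cauchy--Schwarz to those for which it is
not. This gives $\sum_i\psi(\mu_i,d_i)\ge c\min\{m_2\eps,S\}$. If $m_2\ge n$, sum the first bound
of Lemma~\ref{lem:gap}. If $m_2<n$, then $m_2\ge C_2R(\eta)$ forces $\eta\le1/4$, and we sum the
second bound, using $\sum_id_i=0$. In both cases
\begin{equation}\label{eq:gap}
t_1-t_0\ge c\min\{m_2\eps,S\}-C\eta^2\min\{n,m_2\}.
\end{equation}
By~\eqref{eq:S}, $S\ge C_2\sqrt{m_2}$ and $S\ge C_2\eta^2\min\{n,m_2\}$. Also
$m_2\eps\ge\sqrt{C_2m_2}$ and $m_2\eps\ge C_2\eps R(\eta)\ge C_2\eta^2n$. Therefore
$t_1-t_0\ge c\sqrt{C_2m_2}$.

\paragraph{Fluctuations.}
Adding or deleting a draw changes $T$ by at most $\tau$ in the first sample and by at most $1$ in
the second. So $\Var T=O(m_2)$ by the Efron--Stein inequality, and Poissonization changes $\E T$ by
at most $\tau\sqrt{m_1}+\sqrt{m_2}$. Hence $\E|T-t_1|=O(\sqrt{m_2})$. The same holds, with $t_0$ in
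place of $t_1$, for fresh samples from $(r,r)$.

Each part of the relabelled data consists of independent draws from $p$ and $q$, with a
hypergeometric number of draws from $q$. For fresh samples from $r$ this number is binomial with
the same mean. All of these numbers have variance at most $m_2$. So the two data sets can be
coupled to differ in $O(\sqrt{m_2})$ draws on average, and $\E|T'-t_0|=O(\sqrt{m_2})$.

It follows that $\Pr[T'\ge T]=O(C_2^{-1/2})$. This probability is the mean of the permutation
$p$-value. By Markov's inequality, for large $C_2$ the $p$-value is at most $\alpha$ with
probability at least $2/3$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:unbiased}}\label{app:unbiased}

\subsection{$m_2<n$: Exact Level and Unbiasedness}

In Algorithm~\ref{alg}, condition on the two retained sample sizes, the shuffled values, the
pairing and $K$. Let $p_e,q_e$ be the probabilities, after step 2, of the value shared by pair $e$.
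Let $y_e\in\{0,1,2\}$ count its $q$-labels. On vectors with $\sum_ey_e=K$, the conditional law of
$y$ is proportional to
\[
\prod_e\binom{2}{y_e}q_e^{y_e}p_e^{2-y_e}.
\]
For any two pairs $e,f$ we have $4p_eq_ep_fq_f\le2(q_e^2p_f^2+p_e^2q_f^2)$. So the probability of
a vector with $y_e=y_f=1$ is at most twice the total probability of the two vectors obtained by
changing $(y_e,y_f)$ to $(2,0)$ and to $(0,2)$. Sum this over all vectors with $J=j$ and all
choices of $\{e,f\}$. A vector with $J=j+1$ has $j+1$ twos and $h-K+j+1$ zeros, so
\[
\binom{K-2j}{2}\Pr[J=j]\le2(j+1)(h-K+j+1)\Pr[J=j+1].
\]
If $p=q$, then $J$ has the law of $J^*$ and equality holds. Hence for all $p,q$ the ratio
$\Pr[J=j]/\Pr[J^*=j]$ is nondecreasing on the possible values of $j$, and $J$ stochastically
dominates $J^*$. This proves the first two claims.

\subsection{$m_2<n$: Power}

Here ``with high probability'' means with probability tending to one as $C_\delta\to\infty$,
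uniformly in all other parameters. After step 1 reduces $m_1$ to at most $n$, the hypothesis
gives $u:=m_2/\sqrt{m_1}\ge1$ and $m_2^2\eps^2/n\ge C_\delta u$. With high probability the
Poisson sizes are not truncated, so we analyze the algorithm without truncation.

Element $i$ occurs $\sigma_i\sim\Pois(\lambda_i)$ times, where $\lambda_i=Nr_i/4$, and $\star$
occurs $\Pois(N/4)$ times. Given the values, the labels are independent. The probability of label
$q$ is $\beta_i=\theta q_i/r_i$ at $i$, and is $\theta$ at $\star$. Note that
$\lambda_i(\beta_i-\theta)=(1-\theta)m_2(q_i-p_i)/4$.

Let $V_0=\sum_e(\beta_e-\theta)^2=\sum_i\lfloor\sigma_i/2\rfloor(\beta_i-\theta)^2$. The variable
$\lfloor\sigma_i/2\rfloor$ has mean $\Theta(\lambda_i^2/(1+\lambda_i))$ and variance at most a
constant times its mean. Therefore $\Var V_0\le C\,\E V_0$ and, by Cauchy--Schwarz,
\[
\E V_0\ge c\,\frac{(\sum_i\lambda_i|\beta_i-\theta|)^2}{\sum_i(1+\lambda_i)}\ge
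c\,\frac{m_2^2\eps^2}{n}\ge c\,C_\delta u .
\]
So with high probability $V_0\ge cC_\delta u$, $h\le N$, and at least a quarter of the pairs have
value $\star$. Condition on such values.

Let $\bar\beta$ be the average of the $\beta_e$, and put $V=\sum_e(\beta_e-\bar\beta)^2$ and
$\nu=h\bar\beta^2$. The pairs with value $\star$ give $h(\bar\beta-\theta)^2\le4V$. Hence
$V_0\le5V$ and $\nu\le2u^2+8V$. In particular $(1+\nu+V)/V^2=O(1/C_\delta)$.

Let $I_e,I'_e$ indicate label $q$ at the two positions of pair $e$. Expanding shows that
\[
J-\frac{K^2}{4h}=\sum_e(I_e-\bar\beta)(I'_e-\bar\beta)-\frac{(K-2h\bar\beta)^2}{4h}.
\]
The sum has mean $V$. Since $\E(I_e-\bar\beta)^2\le2\bar\beta+|\beta_e-\bar\beta|$, its variance is
at most $8\nu+2V$. The subtracted term has mean at most $1$, and $\E[K^2/4h]\le\nu+1$. So with high
probability
\[
J-K^2/4h\ge V/2\qquad\text{and}\qquad K^2/4h\le\delta V^2/4 .
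\]
Finally, $J^*$ is a sum of $h$ negatively correlated indicators, so
$\Var J^*\le\E J^*=\frac{K(K-1)}{2(2h-1)}\le K^2/4h$. On the event above, Chebyshev's inequality
gives $\mathsf P\le\delta$.

\subsection{$m_2\ge n$}

Given the pooled counts $\sigma_i$, the $Y_i$ are independent $\Bin(\sigma_i,\beta_i)$ variables,
with $\beta_i=q_i/(p_i+q_i)$. Relative to $\beta_i=1/2$, the likelihood ratio of the event
$|Y_i-X_i|=t$ is proportional to $\cosh(\frac t2\log\frac{\beta_i}{1-\beta_i})$, which is
nondecreasing in $t$. If $\beta_i\in\{0,1\}$, then $|Y_i-X_i|$ takes its largest value. So the
statistic stochastically dominates its reference variable, and has the same law when $p=q$. This
proves the first two claims.

Each of the two variables is a function with bounded differences of $m_2$ independent labelled
draws. As in Appendix~\ref{app:upper}, each is within $O(\sqrt{m_2})$ of its Poissonized mean on
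average. Apply the first bound of Lemma~\ref{lem:gap} with $\eta=0$ and both expected sample sizes
equal to $m_2/2$. As in~\eqref{eq:gap}, the two means differ by at least
$c\min\{m_2\eps,\eps^2m_2^{3/2}/\sqrt n\}\ge c\sqrt{C_\delta m_2}$. Hence
$\E\,\mathsf P=O(C_\delta^{-1/2})$, and Markov's inequality gives the third claim. \qed

\end{document}
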